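# The Cost of Validating Ensembles Without Gradient-Symmetry

Claude

*Autonomous unpublished manuscript*

**Abstract.** For gradient-symmetric margin losses, the ambiguity decomposition lets us estimate the risk of a $K$-fold ensemble from its held-out folds and unlabelled data, although no labelled example is held out from the whole ensemble. We ask how far this extends if the decomposition may be replaced by *any* procedure, including one that retrains the members. With a fixed retraining budget, it extends to the linear odd losses and to no other continuous loss. For the hinge loss, accuracy $\epsilon$ requires $2^{\Omega(\epsilon^{-2/3})}$ retrainings in the worst case, however large the sample. Similar bounds hold for the squared hinge loss and for majority votes. Conversely, for every Lipschitz loss, a budget independent of the sample size is enough, with no stability assumption on the learners.

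## 1 INTRODUCTION

The ambiguity decomposition was introduced with a practical use in mind. Krogh and Vedelsby (1995) trained each member of an ensemble with a different part of the data held out. Each member's error can then be measured on its own held-out part, and the ambiguity on unlabelled inputs. The ensemble thus uses every label for training and can still be validated.

Wood, Mu and Brown (2022) carried the decomposition over to margin losses. They showed that the ambiguity of a linearly combined ensemble is target-independent exactly when the loss is *gradient-symmetric*. This covers the logistic loss, but not the losses used by AdaBoost and support vector machines (SVMs). They name the squared hinge loss as a direction for further work.

Their converse rules out a formula, as do the later results of Wood et al. (2023) and Heskes (2025). It leaves open whether another method could do the same job. For example, one could approximate the ambiguity, or retrain the members so that they share some held-out examples. In this work we prove lower bounds against all such methods. Our contributions are the following.

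- We show that a continuous margin loss can be validated with a fixed retraining budget if and only if it is linear odd. For strictly convex differentiable losses, this is gradient-symmetry.
- Our main result is an exponential lower bound. With fewer than $2^{k-1}-1$ retrainings, the error is at least a normalized $k$-th difference of the odd part of the loss. For the SVM losses and the zero-one loss, this difference is only polynomially small in $k$.
- We show that the obstacle is the retraining budget: with enough retraining, every Lipschitz loss can be validated for arbitrary learners.

Table 1 summarizes the results. We know of no earlier lower bound on retraining for this problem, and of no earlier consistent estimator for general losses and learners.

| Loss | Retrainings for accuracy $\epsilon$ | Result |
|---|---|---|
| Linear odd (e.g. squared, logistic) | $0$ | Proposition 1 |
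| Any other continuous loss, fixed $K$ | $\Omega(\epsilon^{-1/2})$ | Theorem 1 |
| Squared hinge, worst $K$ | $2^{\Omega(\epsilon^{-2/5})}$ | Corollary 2 |
| Hinge, worst $K$ | $2^{\Omega(\epsilon^{-2/3})}$ | Corollary 2 |
| Zero-one (majority vote), worst $K$ | $2^{\Omega(\epsilon^{-2})}$ | Corollary 2 |
| Any Lipschitz loss | bounded uniformly in $K$; polynomial in $1/\epsilon$ for fixed $K$ | Theorem 3 |

*Table 1: The Cost of Validating a $K$-Fold Ensemble When the Folds Are Large.*

## 2 PRELIMINARIES

**Margin Losses** Inputs lie in an infinite space $\mathcal X$ with measurable singletons, and labels lie in $\{-1,+1\}$. Models take values in a fixed interval $[-A,A]$. The loss of $f$ on $(x,y)$ is $\ell(yf(x))$, where $\ell$ is measurable and $|\ell|\le B$ on $[-A,A]$. With $\ell_e(v)=\frac12(\ell(v)+\ell(-v))$ and $\ell_o(v)=\frac12(\ell(v)-\ell(-v))$, we have

$$\ell(yv)=\ell_e(v)+y\,\ell_o(v).\tag{1}$$

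We call $\ell$ *linear odd* if $\ell_o$ is linear on $[-A,A]$ (Patrini et al., 2016). A strictly convex differentiable loss is *gradient-symmetric* if $\ell'(v)+\ell'(-v)$ is constant. For such losses the two conditions are equivalent on $[-A,A]$.

**Cross-Validation Ensembles** The sample $D=(D_1,\dots,D_K)$ has $K\ge2$ folds. Each holds $m$ independent examples from a distribution $P$, and $n=Km$. We write $D_{-i}$ for the sequence obtained by deleting fold $i$.

A *learner* $\mathcal A_i$ is a measurable map from finite sequences of examples to models. Any random seed is fixed and is part of the learner. The members, the ensemble and its risk are

$$f_i=\mathcal A_i(D_{-i}),\qquad \bar f=\frac1K\sum_{i=1}^Kf_i,\qquad R=\mathbb E_{XY}\big[\ell(Y\bar f(X))\big].$$

Thus $R$ is the risk of the ensemble that was actually trained, and it depends on $D$.

**Validators** We treat the learners as black boxes, following Kim and Barber (2023) and Luo and Barber (2024).

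**Definition 1 (Validator).** A validator with budget $r$ receives $D$, the marginal distribution $P_X$, and the functions $f_1,\dots,f_K$. It may make $r$ adaptive *retrainings*. In each, it chooses an index $i$ and a finite sequence $D'$ of examples whose inputs occur in $D$, and it receives the function $\mathcal A_i(D')$. It then outputs an estimate $\widehat R$. The minimax error is

$$\mathcal E(K,m,r)=\inf_{\text{validators}}\ \sup_{P,\,\mathcal A_1,\dots,\mathcal A_K}\mathbb E\,|\widehat R-R|.$$

Validators may be randomized, and their computation is unlimited. The sequence $D'$ may have any length, order, repetitions and labels, so nested cross-validation, the bootstrap and the jackknife are included. Knowledge of $P_X$ amounts to an unlimited supply of unlabelled data on which to evaluate models.

## 3 LOWER BOUNDS FOR MARGIN LOSSES

### 3.1 Validation via the Ambiguity Decomposition

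Suppose a combined model $f^\circ$ satisfies

$$\ell_o(f^\circ)=\frac1K\sum_{i=1}^K\ell_o(f_i).\tag{2}$$

For linear odd losses we can take $f^\circ=\bar f$. By (1),

$$\underbrace{\mathbb E_{XY}[\ell(Yf^\circ)]}_{\text{ensemble risk}}=\underbrace{\mathbb E_X[\ell_e(f^\circ)]}_{\text{needs no labels}}+\underbrace{\frac1K\sum_{i=1}^K\mathbb E_{XY}[Y\ell_o(f_i)]}_{\text{needs one member at a time}}.\tag{3}$$

Our baseline is Krogh and Vedelsby's argument, applied to the decompositions of Wood et al. (2022).

**Proposition 1.** *If (2) holds, the risk of $f^\circ$ can be estimated with expected error at most $B/\sqrt m$ and no retraining. In particular, $\mathcal E(K,m,0)\le B/\sqrt m$ for linear odd losses.*

All proofs are deferred to the appendices.

### 3.2 Necessity of Gradient-Symmetry

For any other loss, the label interacts with several members at once, while each labelled example is held out from only one. A fixed amount of retraining cannot repair this.

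**Theorem 1 (Lower Bound for Losses That Are Not Linear Odd).** *Let $\ell$ be continuous and not linear odd. There is $\gamma=\gamma(\ell,A,K)>0$ such that, for all $m\ge1$ and $r\ge0$,*

$$\mathcal E(K,m,r)\ge\frac{\gamma}{(r+1)^2}.$$

*This remains true if the learners must be permutation-invariant and the validator may retrain on arbitrary synthetic data.*

Together with Proposition 1, this gives a characterization that does not refer to the form of a decomposition.

**Corollary 1.** *Fix $K$ and $r$, and let $\ell$ be continuous. Then $\mathcal E(K,m,r)\to0$ as $m\to\infty$ if and only if $\ell$ is linear odd. For strictly convex differentiable $\ell$, this holds if and only if $\ell$ is gradient-symmetric on $[-A,A]$.*

### 3.3 An Exponential Lower Bound

It is tempting to set aside a few examples, retrain all $K$ members without them, and repeat a modest number of times. Our main result shows that such schemes can be exponentially far from sufficient. The relevant property of the loss is the following.

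**Definition 2 (Parity Coefficient).** For independent uniform signs $s_1,\dots,s_k$, let

$$\Gamma_k(c,t)=\mathbb E\big[s_1\cdots s_k\;\ell_o\big(c+t(s_1+\dots+s_k)\big)\big].$$

This is $2^{-k}$ times the $k$-th central difference of $\ell_o$ at $c$, with step $2t$. For linear odd losses it vanishes whenever $k\ge2$.

**Theorem 2 (Exponential Lower Bound).** *Let $2\le k\le K$, $t>0$ and $|c|+tK/\lfloor K/k\rfloor\le A$. If $r\le2^{k-1}-2$, then for every $m$,*

$$\mathcal E(K,m,r)\ge|\Gamma_k(c,t)|.$$

*If $k=K$ is odd, this holds even when all members use the same learner.*

In the construction, the members form $k$ groups, and each group outputs a sign. The product of the signs is either always the label or always its negation, and the validator must decide which. Each pair of groups masks its signs with a random function of the folds that both have seen. The masks cancel in the real ensemble.

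To see the signs at a labelled example, the validator must withhold that example. Too few examples then remain to fill all the folds, so the masks can cancel only over a larger family of retrained models. Such a family is a cycle in a clique complex, and these cycles have at least $2^{k-1}$ faces.

**Corollary 2 (SVM Losses and Majority Votes).** *Let $A\ge2$, $2\le k\le K$ and $r\le2^{k-1}-2$. For every $m$:*

1. *For the hinge loss $(1-v)_+$ and even $k$, $\ \mathcal E(K,m,r)\ge k^{-3/2}/12$.*
2. *For the squared hinge loss $(1-v)_+^2$ and odd $k$, $\ \mathcal E(K,m,r)\ge k^{-5/2}/23$.*
3. *For the zero-one loss and odd $k=K$,*
$$\mathcal E(K,m,r)\ge2^{-K}\binom{K-1}{(K-1)/2}\ge\frac1{\sqrt{8K}},$$
*even when all members use the same $\pm1$-valued learner.*

Choosing $k$ as a function of $\epsilon$ gives the exponential rows of Table 1. For a 21-fold majority vote, a million retrainings still leave a worst-case error above $0.088$, at every sample size. In contrast, the double hinge loss of du Plessis et al. (2015) is linear odd and needs no retraining.

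The average risk of the members can always be estimated to within $B/\sqrt m$. Up to that term, our lower bounds therefore also apply to estimating the margin ambiguity of Wood et al. (2022, Theorem 7).

## 4 AN UPPER BOUND FOR MARGIN LOSSES

One might suspect that no budget suffices, because changing a single example may change all but one of the members completely. This is not the case.

**Theorem 3 (Validation Without Stability).** *Let $\ell$ be Lipschitz. There is $C=C(\ell,A)$ such that the following holds for all $K$ and $\epsilon\in(0,1]$, with $\kappa=\min\{K,\lceil C/\epsilon^2\rceil\}$:*

$$\min\{m,r\}\ge(C/\epsilon)^{(\kappa+1)6^\kappa}\quad\Longrightarrow\quad\mathcal E(K,m,r)\le\epsilon.$$

*The validator does not use $P_X$. For $\pm1$-valued members, the same holds for every bounded loss, with $\kappa=K$.*

The validator eliminates one member at a time. It fits the last member on its held-out fold by kernel ridge regression, using a kernel that describes how the other members vary when part of that fold is redrawn. Each kernel entry is itself a validation problem with one member fewer.

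The budget is far too large for practice. The theorem shows that the error in Section 3 comes from the limit on retraining, since a large sample does contain the necessary information.

## 5 CONNECTIONS TO EXISTING WORK

Our results touch three lines of work:

- characterizations of the losses that admit decompositions;
- assumption-free limits on validation;
- secret sharing and multiparty communication.

### 5.1 Connection to Ambiguity Decompositions

The closest result is Theorem 8 of Wood et al. (2022), which shows that their target-independent identity holds only under gradient-symmetry. Wood et al. (2023) treat the label-dependence of diversity for the zero-one loss. Heskes (2025) shows that, among continuous losses satisfying the identity of indiscernibles, only $g$-Bregman divergences have clean decompositions. These are results about exact identities. Theorems 1 and 2 also cover approximate and adaptive methods, and they quantify the failure.

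Wood et al. (2022) also ask about the merits of their non-linear centroid combiner. Under their conditions, the minimum risk $\underline L$ and link $\psi$ satisfy $\underline L'(p)=2\ell_o(\psi(p))$, so this combiner is exactly (2). Rule (2) is also well defined for both SVM losses, whose odd parts are continuous and strictly decreasing. For these losses, using it in place of the arithmetic mean reduces the cost of validation from exponential to zero.

### 5.2 Connection to Assumption-Free Validation

Luo and Barber (2024) show that black-box inference on a learner's *expected* risk is hard unless the sample is much larger than the training set. The risk of a *fitted* model is easy to estimate from a hold-out set. Our problem lies between the two, since every member has a hold-out set but the ensemble has none.

Nachum et al. (2025, 2026) prove lower bounds on the error of the $K$-fold estimate itself. Du et al. (2023) estimate the squared risk of randomized ensembles from single members and pairs. Kääriäinen (2005) and Masegosa et al. (2020) use unlabelled data or pairwise held-out sets to bound the zero-one risk from above. Corollary 2 limits how accurately any such information can determine the risk of a $K$-fold vote.

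### 5.3 Connection to Multiparty Protocols

Each member sees every fold but its own, as in the number-on-the-forehead model of Chandra et al. (1983). Our proofs borrow several ideas. Pairwise cancelling masks are due to Chaum (1988). Lemma 2 is a special case of a theorem of Meshulam (2003) on clique complexes; see also Chong and Nevo (2021). Eliminating one party by duplicating a variable follows Babai et al. (1992), and our bound on the ridge regression error is standard (Smale and Zhou, 2007).

## 6 CONCLUSION

Validation by the ambiguity decomposition extends to the linear odd losses and no further. For other Lipschitz losses, retraining can replace the decomposition, but for the SVM losses this takes exponentially many retrainings.

The lower bounds are worst-case statements, proved with artificial learners tailored to the distribution. They exclude guarantees that hold for all learners, such as Proposition 1. Two questions remain open. First, our lower bound is exponential in $K$, while our upper bound is doubly exponential. Second, Theorem 2 uses learners that depend on the order of their examples, and it restricts retraining to inputs from the labelled sample. Without these two features we have proved only the polynomial bound of Theorem 1.

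## References

Babai, L., Nisan, N. and Szegedy, M. (1992). Multiparty protocols, pseudorandom generators for logspace, and time-space trade-offs. *JCSS*.

Chandra, A., Furst, M. and Lipton, R. (1983). Multi-party protocols. *STOC*.

Chaum, D. (1988). The dining cryptographers problem. *Journal of Cryptology*.

Chong, K. F. E. and Nevo, E. (2021). Flag complexes and homology. *JCTA*.

Du, J.-H., Patil, P., Roeder, K. and Kuchibhotla, A. K. (2023). Extrapolated cross-validation for randomized ensembles. arXiv:2302.13511.

du Plessis, M., Niu, G. and Sugiyama, M. (2015). Convex formulation for learning from positive and unlabeled data. *ICML*.

Heskes, T. (2025). Bias-variance decompositions: the exclusive privilege of Bregman divergences. arXiv:2501.18581.

Kääriäinen, M. (2005). Generalization error bounds using unlabeled data. *COLT*.

Kim, B. and Barber, R. F. (2023). Black-box tests for algorithmic stability. *Information and Inference*.

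Krogh, A. and Vedelsby, J. (1995). Neural network ensembles, cross validation, and active learning. *NIPS*.

Luo, Y. and Barber, R. F. (2024). The limits of assumption-free tests for algorithm performance. arXiv:2402.07388.

Masegosa, A., Lorenzen, S., Igel, C. and Seldin, Y. (2020). Second order PAC-Bayesian bounds for the weighted majority vote. *NeurIPS*.

Meshulam, R. (2003). Domination numbers and homology. *JCTA*.

Nachum, I., Urbanke, R. and Weinberger, T. (2025). The structure of cross-validation error: stability, covariance, and minimax limits. arXiv:2511.03554.

Nachum, I., Urbanke, R. and Weinberger, T. (2026). Minimax limits of k-fold cross-validation via majority. arXiv:2605.25859.

Patrini, G., Nielsen, F., Nock, R. and Carioni, M. (2016). Loss factorization, weakly supervised learning and label noise robustness. *ICML*.

Smale, S. and Zhou, D.-X. (2007). Learning theory estimates via integral operators and their approximations. *Constructive Approximation*.

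Wood, D., Mu, T. and Brown, G. (2022). Bias-variance decompositions for margin losses. *AISTATS*.

Wood, D., Mu, T., Webb, A., Reeve, H., Luján, M. and Brown, G. (2023). A unified theory of diversity in ensemble learning. *JMLR*.

## A Proofs for Section 3

**Proof of Proposition 1.** The first term on the right of (3) can be computed from $P_X$. Estimate the $i$-th summand of the second term by the mean of $y\ell_o(f_i(x))$ over $D_i$. Since $D_i$ is independent of $f_i$ and $|\ell_o|\le B$, this has expected error at most $B/\sqrt m$. The triangle inequality gives the result. ∎

### A.1 A Common Construction

Identify $N$ points of $\mathcal X$ with $[N]=\{1,\dots,N\}$, and let $P_X$ be uniform on them. Draw independent uniform signs $\sigma,y(1),\dots,y(N)$. Set $Y=y(X)$ and $u(x)=\sigma y(x)$. The learners will be built from $u$ and further independent randomness.

Each draw gives a distribution and $K$ deterministic learners, so a validator's worst-case error is at least its average error over the draw.

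The $n$ sample inputs are independent of the draw, and they are distinct with probability at least $1-n^2/N$. We condition throughout on a sequence of distinct sample inputs, and we let $N\to\infty$ at the end.

**Lemma 1.** *Suppose that at every $x\in[N]$ outside the sample,*

$$\bar f(x)=c+t\sum_{a=1}^ks_a(x),\qquad\prod_{a=1}^ks_a(x)=u(x),$$

*where, given $\sigma$, the vectors $(s_a(x))_{a\le k}$ are independent and uniform on $\{-1,+1\}^k$. If $\widehat R$ is independent of $\sigma$, then*

$$\mathbb E|\widehat R-R|\ge|\Gamma_k(c,t)|-B\big(2n/N+N^{-1/2}\big).$$

*Proof.* Write $\Gamma=\Gamma_k(c,t)$ and $\theta=\mathbb E[\ell_e(c+t\sum_as_a)]$. Outside the sample, $y(x)=\sigma\prod_as_a(x)$. So by (1), given $\sigma$, the losses at these points are independent with mean $\theta+\sigma\Gamma$. Since $R$ is the average of the losses over $[N]$,

$$\mathbb E|R-\theta-\sigma\Gamma|\le B(2n/N+N^{-1/2}).$$

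As $\widehat R$ is independent of $\sigma$,

$$\mathbb E|\widehat R-\theta-\sigma\Gamma|=\tfrac12\,\mathbb E\big[|\widehat R-\theta-\Gamma|+|\widehat R-\theta+\Gamma|\big]\ge|\Gamma|.\qquad∎$$

### A.2 Proof of Theorem 1

**Choice of parameters.** We have

$$\Gamma_2(c,t)=\tfrac14\big[\ell_o(c+2t)-2\ell_o(c)+\ell_o(c-2t)\big].$$

The function $\ell_o(v)-v\ell_o(A)/A$ is continuous, odd and not identically zero, and it vanishes at $\pm A$. Its maximum is therefore positive, and its largest maximizer $c$ lies in $(-A,A)$. Take $t>0$ with $|c|+Kt\le A$. Then $\Gamma_2(c,t)<0$.

**The learners.** Draw independent uniform signs $\xi(x)$, and put $s_1=u\xi$ and $s_2=\xi$.

A *key* is a pair consisting of an index $i\in\{1,2\}$ and a multiset of inputs. Each key with $n-m$ inputs, all in $[N]$, is independently declared *live* with probability $p=1/(r+1)$. All remaining keys are dead.

For $i\in\{1,2\}$, learner $i$ forms its key from its training inputs. If the key is live, its model equals $c+Kts_i(x)$ at each $x\in[N]$ that is not a training input. In every other case the model's value is $c$. Learners $3,\dots,K$ always return the constant $c$. All these learners are permutation-invariant.

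**A modified run.** Condition on both original keys being live, which has probability $p^2$. The ensemble then has the form in Lemma 1, with $k=2$. Let $\widehat R_0$ be the validator's output when every other key is treated as dead.

In this run each retraining returns $f_1$, $f_2$ or the constant $c$, and the query determines which. So $\widehat R_0$ is a function of the validator's coins, the sample labels, $f_1$ and $f_2$.

At a sample input $x$, these reveal $y(x)$ and at most one of $s_1(x),s_2(x)$. Either sign alone is uniform given $(\sigma,y(x))$. At any other $x\in[N]$, they reveal only $(u(x),\xi(x))$, which is uniform given $\sigma$. Different inputs are independent given $\sigma$. Hence $\widehat R_0$ is independent of $\sigma$, and Lemma 1 applies to it.

**The true run.** The modified run queries at most $r$ other keys, and neither this run nor $R$ depends on their true status. Given the modified run and $R$, these keys are all dead with probability at least $(1-p)^r\ge1/e$. In that case the true run is identical to the modified one. Letting $N\to\infty$, we obtain

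$$\mathcal E(K,m,r)\ge\frac{|\Gamma_2(c,t)|}{e\,(r+1)^2}.$$

The argument placed no restriction on the retraining data. ∎

### A.3 Proof of Theorem 2

We include a proof of the case of Meshulam's theorem that we need.

**Lemma 2.** *Let $d\ge1$, and let $\mathcal F$ be a non-empty finite family of $d$-cliques in a graph with no $(d+1)$-clique. If every set of $d-1$ vertices lies in an even number of members of $\mathcal F$, then $|\mathcal F|\ge2^d$.*

*Proof.* For $d=1$, the hypothesis applied to the empty set says that $|\mathcal F|$ is even.

Let $d\ge2$, and let $v$ be a vertex of some member of $\mathcal F$. The family $\{F\setminus\{v\}:v\in F\in\mathcal F\}$ satisfies the hypotheses for $d-1$ in the graph induced on the neighbours of $v$. By induction, every such $v$ lies in at least $2^{d-1}$ members.

Now fix $v\in F\in\mathcal F$. The set $F\setminus\{v\}$ lies in a second member, $(F\setminus\{v\})\cup\{w\}$. The vertices $v$ and $w$ are not adjacent, since otherwise $F\cup\{w\}$ would be a $(d+1)$-clique. So no member contains both, and $|\mathcal F|\ge2\cdot2^{d-1}$. ∎

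**Blocks and faces.** Partition $[K]$ into groups $I_1,\dots,I_k$, each of size at least $\lfloor K/k\rfloor$.

A *block of type $a$* is a sequence of $m|I_a|$ distinct elements of $[N]$, tagged with $a$. Two blocks are *compatible* if their types differ and they share no element. A *face* is a set of $k-1$ pairwise compatible blocks, so it omits exactly one type. A face *avoids* $x$ if none of its blocks contains $x$.

For each $x\in[N]$ and each set $\tau$ of $k-2$ blocks, draw an independent uniform sign $\xi_\tau(x)$. For a face $F$, define

$$s_F(x)=u(x)^{\mathbf 1[F\text{ omits type }1]}\prod_{\tau\subset F,\ |\tau|=k-2}\xi_\tau(x).\tag{4}$$

**The learners.** Let $i\in I_a$. Suppose the training sequence has length $n-m$ and its inputs are distinct elements of $[N]$. Learner $i$ cuts these inputs into $K-1$ consecutive pieces of length $m$, indexed in increasing order by $j\ne i$. For each $b\ne a$, it concatenates the pieces with $j\in I_b$ into a block of type $b$. This gives a face $F$ that omits type $a$. The returned model has value

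$$c+\frac{Kt}{|I_a|}\,s_F(x)$$

at each $x\in[N]$ that $F$ avoids. At all other inputs, and for all other training sequences, we replace $s_F(x)$ by $+1$. The condition on $c$ and $t$ keeps all values in $[-A,A]$.

**The ensemble.** Let $V_b$ be the block formed from the folds in $I_b$. Every original member in group $a$ uses the face $F_a=\{V_b:b\ne a\}$. Outside the sample, therefore, $\bar f=c+t\sum_as_{F_a}$.

Write $\xi_{ab}=\xi_{ba}$ for $\xi_\tau$ with $\tau=\{V_j:j\ne a,b\}$. Then

$$s_{F_a}=u^{\mathbf 1[a=1]}\prod_{b\ne a}\xi_{ab}.$$

Each $\xi_{ab}$ occurs in exactly two of these signs, so $\prod_as_{F_a}=u$. For fixed $(\xi_{ab})_{a,b\ge2}$, the map

$$(u,\xi_{12},\dots,\xi_{1k})\mapsto(s_{F_1},\dots,s_{F_k})$$

is a bijection of $\{-1,+1\}^k$. Thus the ensemble has the form in Lemma 1. It remains to show that $\widehat R$ is independent of $\sigma$.

**The transcript.** Fix the validator's coins and a possible transcript, meaning the sample labels and all models received. The transcript determines the queries. It therefore determines a set $\mathcal F$ of faces, consisting of $F_1,\dots,F_k$ and at most $r$ others, all made of sample inputs.

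The transcript occurs exactly when the sample labels, and the signs $s_F(x)$ with $F\in\mathcal F$ avoiding $x$, take prescribed values. Given $\sigma$, the probability of this event factorizes over $x\in[N]$. We show that no factor depends on $\sigma$.

*Case 1: $x$ is outside the sample.* Only functions of $u(x)$ and $(\xi_\tau(x))_\tau$ are prescribed. Their joint law does not depend on $\sigma$.

*Case 2: $x$ is in the sample.* Let $\mathcal F_x$ be the set of faces in $\mathcal F$ that avoid $x$. Exactly one of $F_1,\dots,F_k$ does so, and hence

$$|\mathcal F_x|\le r+1<2^{k-1}.$$

Consider the compatibility graph on blocks made of sample inputs other than $x$. A $k$-clique would contain $\sum_am|I_a|=n$ distinct inputs, but only $n-1$ are available. So there is no $k$-clique.

By Lemma 2 with $d=k-1$, every non-empty $\mathcal F'\subseteq\mathcal F_x$ has a set $\tau$ of $k-2$ blocks that lies in an odd number of its members. By (4),

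$$\mathbb E\Big[\prod_{F\in\mathcal F'}s_F(x)\ \Big|\ \sigma,y(x)\Big]=0.$$

Hence the signs $(s_F(x))_{F\in\mathcal F_x}$ are independent and uniform given $(\sigma,y(x))$. The factor for $x$ equals $2^{-1-|\mathcal F_x|}$ for both values of $\sigma$.

So the transcript, and with it $\widehat R$, is independent of $\sigma$. Lemma 1 gives the bound as $N\to\infty$.

**A single learner.** If $k=K$ is odd, drop the types, call two blocks compatible when they are disjoint, and include the factor $u(x)$ in every sign (4). All learners now coincide. We have $\prod_as_{F_a}=u^K=u$, and the map above is still a bijection. The rest of the proof is unchanged. ∎

### A.4 Proof of Corollary 2

For even $j$, let $\beta_j=2^{-j}\binom j{j/2}$. This is the probability that $j$ uniform signs sum to zero, which is their most likely sum. The standard bound $\beta_j\ge(2j)^{-1/2}$ for $j\ge2$, together with $\beta_0=1$, gives $\beta_j\ge(2k)^{-1/2}$ for all even $j\le k$. We also use that the sum of $j$ signs determines their product.

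For parts 1 and 2, take $c=1$ and $t=1/(2k)$. This is allowed because $K/\lfloor K/k\rfloor\le2k$. All arguments of $\ell_o$ then lie in $[\frac12,\frac32]$, and linear terms contribute nothing to $\Gamma_k$.

*Part 1.* Here $\ell_o(v)=-v+\frac12(v-1)_+$. For an even integer $z$,

$$\mathbb E[s_1s_2\,(z+s_1+s_2)_+]=\tfrac12\,\mathbf 1[z=0].$$

Taking $z=s_3+\dots+s_k$ gives $|\Gamma_k|=t\beta_{k-2}/4\ge k^{-3/2}/12$.

*Part 2.* Here $\ell_o(v)=-2v-\frac12(v-1)_+^2$. For even $z$, the quantity $\mathbb E[s_1s_2s_3(z+s_1+s_2+s_3)_+^2]$ equals $\frac34$ at $z=0$, equals $\frac18$ at $z=\pm2$, and vanishes otherwise. Taking $z=s_4+\dots+s_k$ gives

$$|\Gamma_k|\ge\frac{t^2}2\Big(\frac34-\frac28\Big)\beta_{k-3}\ge\frac{k^{-5/2}}{23}.$$

*Part 3.* Take $c=0$ and $t=1/K$, so that the single learner above is $\pm1$-valued. Here $\ell_o(v)=-\frac12\operatorname{sgn}v$. For even $z$, we have $\mathbb E[s_1\operatorname{sgn}(z+s_1)]=\mathbf 1[z=0]$. Hence $|\Gamma_K|=\beta_{K-1}/2$. ∎

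## B Proofs for Section 4

We first estimate products in which each factor ignores one fold. Write $\mathcal Z=\mathcal X\times\{-1,+1\}$, and let $\|\cdot\|_{\rm rms}$ denote the root mean square of a random variable. Put $e_K=6^K-4$.

**Lemma 3.** *Let $K,d\ge1$ and $q\ge8$ be integers, and let $U$ be an observed random element independent of $D$. For $z\in\mathcal Z^d$, let $h_i(z;D_{-i},U)\in[-1,1]$ be measurable, and set*

$$T=\mathbb E_{z\sim P^d}\prod_{i=1}^Kh_i(z;D_{-i},U).$$

*If $m\ge dq^{e_K}$, there is an estimator $\widehat T$, not depending on $P$, with $\|\widehat T-T\|_{\rm rms}\le1/q$. It makes at most $q^{e_K}$ evaluations $h_i(z';D',U)$, in which $z'$ and $D'$ consist of examples from $D$.*

*Proof.* We use induction on $K$. For $K=1$ we have $e_1=2$, and we average $h_1$ over $q^2$ disjoint tuples from $D_1$.

Let $K\ge2$, $L=q^8$ and $\lambda=q^{-2}$. Arrange the first $dL$ examples of $D_K$ into tuples $S=(z_1,\dots,z_L)$. Let $W$ consist of $U$ and the rest of $D$. Write $D[S']$ for $D$ with $S$ replaced by $S'$, and define

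$$g(z)=h_K(z;D_{-K},U),\qquad G(z,S')=\prod_{i<K}h_i(z;D[S']_{-i},U).$$

Both functions are determined by $W$, which is independent of $S$. We have $T=\mathbb E_z[g(z)G(z,S)]$. In Steps 1 and 2 we condition on $W$.

**Step 1: Population ridge regression.** Let $\Phi(z)=G(z,\cdot)$, an element of the unit ball of $H=L^2(P^{dL})$. Let $w\in H$ minimize

$$\mathbb E_z\big(g(z)-\langle w,\Phi(z)\rangle\big)^2+\lambda\|w\|^2,$$

and put $\rho(z)=g(z)-\langle w,\Phi(z)\rangle$. Comparison with $w=0$ gives $\mathbb E_z\rho^2\le1$. The normal equation is

$$\mathbb E_z[\rho(z)\Phi(z)]=\lambda w.\tag{5}$$

Taking its inner product with $w$ gives $\lambda\|w\|^2=\mathbb E_z[\rho(g-\rho)]\le\mathbb E_zg^2/4\le1/4$.

Set $\nu=\mathbb E_z[G(z,S)\Phi(z)]$, so that $\|\nu\|\le1$. Evaluating (5) at $S$ gives, almost surely,

$$T-\langle w,\nu\rangle=\mathbb E_z[\rho(z)G(z,S)]=\lambda w(S).$$

Since $S\sim P^{dL}$,

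$$\|T-\langle w,\nu\rangle\|_{\rm rms}=\lambda\|w\|\le\frac{\sqrt\lambda}2=\frac1{2q}.\tag{6}$$

**Step 2: Empirical ridge regression.** Define

$$\widehat\Sigma=\frac1L\sum_l\Phi(z_l)\otimes\Phi(z_l),\qquad\widehat w=(\widehat\Sigma+\lambda)^{-1}\frac1L\sum_lg(z_l)\Phi(z_l).$$

Then

$$\widehat w-w=(\widehat\Sigma+\lambda)^{-1}\Big[\frac1L\sum_l\rho(z_l)\Phi(z_l)-\lambda w\Big].$$

By (5), the bracket is an average of $L$ independent centred vectors, and its expected squared norm is at most $1/L$. The inverse has norm at most $1/\lambda$. Although $\nu$ depends on $S$, the bound $\|\nu\|\le1$ always holds. Therefore

$$\|\langle\widehat w-w,\nu\rangle\|_{\rm rms}\le\frac1{\lambda\sqrt L}=q^{-2}.\tag{7}$$

**Step 3: Reduction to $K-1$ members.** The dual form of ridge regression gives

$$\langle\widehat w,\nu\rangle=b^\top(M+\lambda LI)^{-1}\mathbf g,$$

where $\mathbf g_l=g(z_l)$ and, with $(S',z)\sim P^{d(L+1)}$,

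$$M_{ll'}=\mathbb E_{S'}\big[G(z_l,S')G(z_{l'},S')\big],\qquad b_l=\mathbb E_{S',z}\big[G(z_l,S')G(z,S')G(z,S)\big].$$

The vector $\mathbf g$ is obtained from $L$ evaluations.

Each entry of $M$ and $b$ is an instance of the lemma with folds $D_1,\dots,D_{K-1}$, side information $(U,D_K)$ and test tuple $(S',z)$. For $b_l$, the $i$-th factor is

$$h_i(z_l;D[S']_{-i},U)\;h_i(z;D[S']_{-i},U)\;h_i(z;D_{-i},U).$$

This does not depend on $D_i$, and it costs three evaluations of $h_i$. The factors for $M_{ll'}$ are similar and cost two.

Apply the induction hypothesis with $q^6$ in place of $q$. This is allowed because $d(L+1)q^{6e_{K-1}}\le dq^{9+6e_{K-1}}\le m$. We obtain $\widehat M$ and $\widehat b$ with root mean square error at most $q^{-6}$ in each entry. The total number of evaluations is at most

$$L+3(L^2+L)q^{6e_{K-1}}\le q^{17+6e_{K-1}}\le q^{e_K}.$$

**Step 4: Perturbation.** Replace $\widehat M$ by its Frobenius projection onto the positive semidefinite cone. This does not increase its distance from the Gram matrix $M$. Output

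$$\widehat T=\widehat b^\top(\widehat M+\lambda LI)^{-1}\mathbf g.$$

We have $\|b\|,\|\mathbf g\|\le\sqrt L$, and both regularized inverses have norm at most $1/(\lambda L)$. Hence

$$|\widehat T-\langle\widehat w,\nu\rangle|\le\frac{\|\widehat b-b\|}{\lambda\sqrt L}+\frac{\|\widehat M-M\|_F}{\lambda^2L}.$$

The right side has root mean square at most $q^{-6}(\lambda^{-1}+\lambda^{-2})\le2q^{-2}$. The bounds (6) and (7) hold for every $W$, so

$$\|\widehat T-T\|_{\rm rms}\le\frac1{2q}+\frac3{q^2}\le\frac1q.\qquad∎$$

**Proof of Theorem 3.** Let $\Lambda>0$ be a Lipschitz constant for $\ell$. Choose a uniformly random set $I$ of $\kappa$ members, and let $R_I$ be the risk of their mean. If $\kappa=K$, then $R_I=R$. Otherwise, at each $x$ this mean has expectation $\bar f(x)$ and variance at most $A^2/\kappa$. So, for $C$ large enough,

$$\mathbb E|R_I-R|\le\Lambda A/\sqrt\kappa\le\epsilon/3.$$

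Partition $[-A,A]$ into $J\le C/\epsilon$ intervals $Q_1,\dots,Q_J$ of length at most $\epsilon/(3\Lambda)$, and pick $v_j\in Q_j$. Then $R_I$ is within $\epsilon/3$ of

$$\sum_{(j_i)\in[J]^I}\ell\Big(\frac1\kappa\sum_{i\in I}v_{j_i}\Big)\;\mathbb E_{XY}\prod_{i\in I}\mathbf 1\big[Yf_i(X)\in Q_{j_i}\big].$$

Estimate each of these $J^\kappa$ expectations by Lemma 3. Take $d=1$, let $U$ consist of the folds outside $I$, and put

$$q=J^\kappa\max\{8,\lceil3B/\epsilon\rceil\}\le(C/\epsilon)^{\kappa+1}.$$

This adds an expected error of at most $BJ^\kappa/q\le\epsilon/3$.

Each evaluation needs at most one retraining on examples from $D$. The number of retrainings and the required fold size are therefore both at most

$$J^\kappa q^{e_\kappa}\le q^{6^\kappa}\le(C/\epsilon)^{(\kappa+1)6^\kappa}.$$

For $\pm1$-valued members, take $I=[K]$ and the two cells $\{-1\}$ and $\{+1\}$. The displayed sum then equals $R$, so no Lipschitz condition is needed. ∎
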